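\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\title{The Sharp Size Exponent of Semidefinite Relaxations for a Two-Dimensional Chirp Model with the Product Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Maximizing the periodogram of a two-dimensional (2D) chirp model with the product term takes a grid of order $G=M^4N^4$ points. We prove that semidefinite relaxations cannot lower this exponent, even on typical data. Let $M$ and $N$ be polynomially related, and let the noise be a stationary linear process. Consider any semidefinite relaxation whose feasible set does not depend on the data. If its matrix order is at most $G^{1-\eta}$, then for weak signals its value exceeds the true maximum by a positive power of $G$, with probability tending to one. A linear program of size $O(G)$, on the other hand, is accurate to any fixed relative error. Under a mild normalization, the denoiser built from such a small relaxation also has polynomially large total squared error at a fixed signal-to-noise ratio, however it is tuned. The results use no complexity hypothesis and extend to polynomial phase models of every fixed dimension and degree at least two. They follow from a general lower bound on the Gaussian width of projected spectrahedra.
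\end{abstract}

\noindent{\bf Keywords:} 2D chirp model, atomic norm, Gaussian width, periodogram, semidefinite programming, stationary linear process.

\section{Introduction}
We study the cost of fitting the 2D chirp model
\begin{align}\label{model}
y(m,n)&=A^0\cos\phi^0(m,n)+B^0\sin\phi^0(m,n)+X(m,n),\qquad 1\le m\le M,\ 1\le n\le N,\\
\phi^0(m,n)&=\alpha^0m+\beta^0m^2+\gamma^0n+\delta^0n^2+\mu^0mn.\nonumber
\end{align}
Here $A^0,B^0$ are amplitudes, $X$ is stationary noise, and $\mu^0mn$ is the product term. The model describes fringe patterns in interferometry, radar imaging and texture analysis.

The standard benchmarks are the least squares estimators (LSEs) \cite{LK} and the approximate LSEs, which maximize a periodogram \cite{GKM18}. Both criteria have many local optima. Shukla, Grover, Kundu and Mitra \cite{SGKM} count order $M^4N^4$ grid points for locating the global one. Extending a method for the model without the product term \cite{GKM19}, they fit rows and columns separately, which takes order $M^3N+MN^3$ points. Phase differencing \cite{FF,DLL} is cheaper still, but it needs a higher signal-to-noise ratio (SNR). These methods avoid the full optimization problem. It is natural to ask whether that problem itself can be made smaller.

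Convex relaxation is the main general technique for doing so. For one-dimensional (1D) sinusoids it removes the grid altogether: the periodogram maximum and its dual, the atomic norm, are given exactly by a semidefinite program (SDP) whose matrix order is about the sample size \cite{BTR,TBSR}. An approximate SDP has been proposed for 1D chirps with restricted rates \cite{YX}. More generally, Chandrasekaran and Jordan \cite{CJ} showed how to trade the size of a relaxation against its statistical accuracy.

Much less is known about the limits of this technique. Scheiderer \cite{Sch} showed that some convex semialgebraic sets have no exact SDP description, but this does not restrict approximations. Lee, Raghavendra and Steurer \cite{LRS} proved size bounds for arbitrary SDPs on worst-case combinatorial instances. For random data, lower bounds are known for the sum-of-squares hierarchy \cite{BHK}, for linear programs \cite{BR,Faw}, and for SDPs with small blocks \cite{SP}. Bounds conditional on complexity hypotheses are another possible route, but several of the usual hypotheses have recently been reported false \cite{AV,ETH}.

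Our main contribution is an unconditional lower bound for all SDP relaxations of the chirp periodogram with a data-independent feasible set. It holds on typical data from \eqref{model}, and its exponent is sharp. For weak signals and polynomially related $M,N$, the smallest relaxation that comes within a subpolynomial factor of the maximum has matrix order
\[
(MN)^{4-o(1)}.
\]
We also show that polynomially smaller relaxations, suitably normalized, reconstruct the signal poorly at a fixed SNR. We know of no earlier lower bound for arbitrary SDP relaxations of an estimation problem that holds on random data and has the optimal exponent.

The proof builds on two earlier ideas. We give the chirps signed weights that imitate the low moments of a planted signal, which is a form of pseudo-calibration \cite{BHK,HKP}. We then test positivity against a matrix exponential and separate low from high degrees, as in \cite{LRS}. The new step is to separate degrees along the direction of a single random chirp. The error is then controlled by a mean value of Weyl sums, which is essentially the reciprocal of the number of grid points.

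Section \ref{methd} defines the class of methods. Section \ref{resul} gives the assumptions and results, Section \ref{costs} compares costs across models, and Section \ref{conclu} concludes. All proofs are in the appendices.

\section{Estimation Methodology}\label{methd}
We treat a general polynomial phase model. Let $\Omega=\prod_{i=1}^d\{1,\dots,N_i\}$ and $T=|\Omega|$. Fix a finite set $\cI$ of nonzero multi-indices that contains the $d$ unit vectors and at least one index of degree two or more. For $\bm t\in\Omega$ put
\[
p_\xi(\bm t)=\sum_{\bm k\in\cI}\xi_{\bm k}\bm t^{\bm k},\qquad
g_{\varphi,\xi}(\bm t)=\cos\big(\varphi+p_\xi(\bm t)\big),\qquad
G=\prod_{\bm k\in\cI}\bm N^{\bm k},
\]
where $\bm N^{\bm k}=\prod_iN_i^{k_i}$. We call the vectors $g_{\varphi,\xi}\in\R^T$ chirps. Model \eqref{model} has $T=MN$ and $G=M^4N^4$.

Let $\cC$ be the convex hull of all chirps. For $\cK\subset\R^T$ write $h_\cK(y)=\sup_{v\in\cK}\langle y,v\rangle$. Then
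\[
h_\cC(y)=\max_\xi\Big|\sum_{\bm t\in\Omega}y(\bm t)e^{ip_\xi(\bm t)}\Big|,
\]
so $h_\cC(y)^2/T$ is the maximum of the periodogram.

A \emph{relaxation} is a convex set $\cK\supset\cC$ that does not depend on the data. Its \emph{value} is $h_\cK(y)$. Following the notion of a lift in \cite{GPT}, we say that a set $\cK$ has \emph{size} at most $r$ if
\begin{equation}\label{lift}
\cK=\{\pi(P):P\in\mathcal L,\ P\succeq0\},
\end{equation}
where $\mathcal L$ is an affine space of real symmetric $r\times r$ matrices and $\pi$ is an affine map. The number of equations defining $\mathcal L$ and their coefficients are unrestricted. Linear programs are the diagonal case, and each level of a Toeplitz or sum-of-squares hierarchy is also covered. By using block-diagonal matrices, one sees that size is subadditive under intersections, products and Minkowski sums.

Relaxations of the exact least squares problem belong to this class. Indeed, the LSE maximizes $\langle y,v\rangle$ over the vectors $v=\sqrt T\,g/\|g\|$ with $g$ a nonzero chirp, and a convex set containing these vectors contains $\cC$.

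A compact relaxation also defines a denoiser. With the gauge $\|v\|_\cK=\inf\{c>0:v\in c\cK\}$, set
\begin{equation}\label{ast}
\widehat f_\tau=\argmin_{v\in\R^T}\ \tfrac12\|y-v\|^2+\tau\|v\|_\cK,\qquad \tau\ge0.
\end{equation}
For $\cK=\cC$ this is atomic norm soft thresholding \cite{BTR}.

\section{Theoretical Results}\label{resul}
The data are $y=f+X$, where the signal $f\in\R^T$ is deterministic and may depend on $T$. All limits are taken as $T\to\infty$.

\begin{assump}\label{a1}
$X(\bm t)=\sum_{\bm j\in\Z^d}a(\bm j)\epsilon(\bm t-\bm j)$, where $0<\sum|a(\bm j)|<\infty$ and the $\epsilon(\bm j)$ are independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$.
\end{assump}

\begin{assump}\label{a2}
$\min_iN_i\ge T^\kappa$ for a fixed $\kappa>0$.
\end{assump}

Assumption \ref{a1} is the noise model of \cite{SGKM} without its fourth moment condition. We first record what grids achieve. This part is elementary.

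\begin{theorem}\label{t1}
Let Assumption \ref{a1} hold.
\begin{enumerate}
\item[(a)] For each fixed $\rho>0$ there is a polyhedral relaxation $\cK$ of size $O(G)$ with $h_\cC\le h_\cK\le(1+\rho)h_\cC$. Moreover, $\E h_\cC(X)=O(\sqrt{T\log T})$.
\item[(b)] For model \eqref{model} and each integer $1\le L\le N$, there is a polyhedral relaxation $\cK$ of size $O(M^4NL^3)$ with $\E h_\cK(X)=O\big(\sqrt{(N/L)\,T\log T}\big)$. For $L=1$ the size can be taken to be $O(M^3N)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

The lower bounds come from an inequality that does not involve chirps. Let $Z$ be standard normal in $\R^T$, and let $\chi$ be a random unit vector with finite support $\mathcal S$. Define
\[
\Delta_j=\big\|\E\,\chi^{\otimes j}(\chi^{\otimes j})^\top\big\|_{\rm op},\qquad
W^2=\E\max_{v\in\mathcal S}\langle Z,v\rangle^2 .
\]
One may think of $1/\Delta_j$ as the number of directions in $\mathcal S$ that moments of order $j$ can tell apart.

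\begin{theorem}\label{t2}
For each integer $s\ge2$ there is $c_s>0$ with the following property. Suppose that $\cK\supset\mathcal S$ has size at most $r$, and that $\lambda\ge1$ satisfies
\begin{equation}\label{cond}
\lambda^{4s-4}\Delta_1\le c_s,\qquad
\lambda^{4(s^2-1)}\big(W\log(10r)\big)^{2s}\,r\Delta_s\le c_s .
\end{equation}
Then $\PP\{h_\cK(Z)\ge\lambda/10\}\ge1/2$.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

Apart from the logarithm, $r$ enters \eqref{cond} only through the product $r\Delta_s$. This is what makes the exponent in our main result sharp.

\begin{theorem}\label{t3}
Under Assumptions \ref{a1} and \ref{a2} there is $c>0$, depending only on $\cI$ and $\kappa$, such that the following holds. For every fixed $\eta\in(0,1)$, every sequence of relaxations $\cK$ of size at most $G^{1-\eta}$, and every sequence of signals $f$,
\[
\PP\big\{h_\cK(y)\ge G^{c\eta}\sqrt T\big\}\longrightarrow1 .
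\]
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

\begin{corollary}\label{c1}
In Theorem \ref{t3}, suppose also that $\|f\|^2\le G^{c\eta}$. Then $h_\cK(y)\ge G^{c\eta/3}h_\cC(y)$ with probability tending to one.

In particular, let $\|f\|^2\le T^{o(1)}$. Relaxations that satisfy $h_\cK(y)\le T^{o(1)}h_\cC(y)$ with probability bounded away from zero must have size at least $G^{1-o(1)}$, and size $O(G)$ is sufficient.
\end{corollary}
\begin{proof}
By Theorem \ref{t1}(a), $h_\cC(y)\le\sqrt T\|f\|+O_p(\sqrt{T\log T})$. Compare this with Theorem \ref{t3}. For the second statement, apply the first along any subsequence on which the size is at most $G^{1-\eta}$.
\end{proof}

The peak produced by a chirp signal rises above all noise peaks once $\|f\|^2$ is a large multiple of $\log T$. A relaxation of size $G^{1-\eta}$ still fails to return the maximum at energies that are larger by a power of $T$.

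The next result concerns strong signals.

\begin{theorem}\label{t4}
In Theorem \ref{t3}, suppose also that each $\cK$ is closed and lies in the ball $\|v\|\le\sqrt T$, and that $\liminf\|f\|^2/T>0$. Then the denoisers \eqref{ast} satisfy
\[
\PP\Big\{\inf_{\tau\ge0}\|\widehat f_\tau-f\|^2\ge G^{c\eta}\Big\}\longrightarrow1 .
\]
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

The ball condition holds whenever the relaxation enforces $|v(\bm t)|\le1$. For comparison, substituting estimators with the LSE rates \cite{LK} into \eqref{model} gives total squared error $O_p(1)$. We do not claim that the size bound in Theorem \ref{t4} is sharp.

The lower bounds have two further extensions. First, Theorems \ref{t3} and \ref{t4} only need $\cK$ to contain the chirps whose coefficients of degree at least two lie in fixed intervals of positive length. The proofs are written for this case, which includes the parameter space of \cite{SGKM}.

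Second, one may use an objective that is quadratic in the data. Suppose that $\cK'$ has size $r$ and contains $gg^\top$ for every chirp $g$. By the Schur complement, $\{v:vv^\top\preceq V\text{ for some }V\in\cK'\}$ is a relaxation of size at most $r+T+1$. Its squared value is at most $\sup_{V\in\cK'}y^\top Vy$. Theorem \ref{t3} therefore bounds this supremum from below as well.

\section{Comparison of Computational Costs}\label{costs}
Table \ref{tab} specializes Corollary \ref{c1}. The product term increases the necessary size by a factor $(MN)^{1-o(1)}$, whichever relaxation is used.

\begin{table}[h]
\centering
\caption{Smallest size of a relaxation that is accurate to a subpolynomial factor on weak signals, under Assumptions \ref{a1} and \ref{a2}.}\label{tab}
\medskip
\begin{tabular}{|l|c|}\hline
Model&Size\\\hline
1D chirp&$N^{3-o(1)}$\\
1D polynomial phase of degree $q\ge2$&$N^{q(q+1)/2-o(1)}$\\
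2D chirp without the product term&$(MN)^{3-o(1)}$\\
2D chirp with the product term&$(MN)^{4-o(1)}$\\\hline
\end{tabular}
\end{table}

Fitting columns separately, as in \cite{SGKM}, corresponds to $L=1$ in Theorem \ref{t1}(b). It reduces the size to $O(M^3N)$ and multiplies the bound on the noise level by $\sqrt N$. Intermediate values of $L$ give size $O(G^{1-\eta})$ and noise level $O(G^{\eta/6}\sqrt{T\log T})$ for small $\eta$. Hence the exponent $c\eta$ in Theorem \ref{t3} has the right order in $\eta$. The constant $c$ given by the proof is small, and we have not optimized it.

\section{Conclusion}\label{conclu}
For weak signals in stationary linear noise, with polynomially related side lengths, the grid count $M^4N^4$ is also the size that semidefinite relaxations of the chirp periodogram require, up to a subpolynomial factor. The same principle holds in every fixed dimension and degree.

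The results concern the values of relaxations and the denoisers \eqref{ast}. They do not restrict arbitrary algorithms, such as adaptive searches or the refitting of a relaxed solution. The exact trade-off between size and SNR, which lies between Theorem \ref{t1}(b) and Theorem \ref{t3}, remains open.

\section*{Appendix A}
\textbf{Proof of Theorem \ref{t1}.}
(a) The function $(\varphi,\xi)\mapsto\langle y,g_{\varphi,\xi}\rangle$ is a trigonometric polynomial with supremum norm $h_\cC(y)$. It has degree one in $\varphi$ and degree at most $\bm N^{\bm k}$ in $\xi_{\bm k}$. Take $K$ equally spaced values of $\varphi$ and $K\bm N^{\bm k}$ equally spaced values of each $\xi_{\bm k}$. By Bernstein's inequality, the maximum over this grid is at least $(1-\pi(|\cI|+1)/K)h_\cC(y)$.

Let $\mathcal P$ be the convex hull of the grid chirps. For a large constant $K$ we obtain $\mathcal P\subset\cC\subset(1+\rho)\mathcal P$. The set $\cK=(1+\rho)\mathcal P$ is the image of a simplex with $O(G)$ vertices, so it has size $O(G)$.

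The entries of a chirp are bounded by one, and $\log G=O(\log T)$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
\[
\E h_{\mathcal P}(\epsilon|_\Omega)\le C\sqrt{\log T}\;\E\|\epsilon|_\Omega\|\le C\sigma\sqrt{T\log T}.
\]
Summing over the shifts of $\epsilon$ with weights $|a(\bm j)|$ proves the bound for $X$. The Gaussian maximal inequality similarly gives
\begin{equation}\label{gauss}
\E h_\cC(Z)^2=O(T\log T).
\end{equation}

(b) Divide the columns into $\lceil N/L\rceil$ strips of width at most $L$. After translation, the restriction of a chirp to a strip is again a chirp. Let $\cK$ be the product of the relaxations given by (a) for the strips. Each factor has size $O(M^4L^4)$ and expected value $O(\sqrt{ML\log T})$. Both quantities add over the strips. When $L=1$ the restrictions are 1D chirps, so each factor has size $O(M^3)$. \qed

\section*{Appendix B}
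\textbf{Proof of Theorem \ref{t2}.}
In this appendix $C$ denotes constants that depend only on $s$. We write $\E_\chi$ for averaging over $\chi$ and $|\cdot|$ for the Frobenius norm. For a matrix or tensor valued function $U$ on $\R^T$, put $\|U\|_2^2=\E|U(Z)|^2$.

\medskip\noindent\emph{Step 1: a bounded weight with shifted moments.}
Let $\zeta$ be a standard normal scalar. The linear map
\[
\psi\mapsto\big(\E\,\psi(\zeta)\zeta^j\big)_{0\le j\le2s-2}
\]
from $C_c^\infty(\R)$ to $\R^{2s-1}$ is onto, since no nonzero polynomial is orthogonal to all test functions. Fix preimages $\psi_j$ of the coordinate vectors, and put $\psi=\sum_j\E[(\zeta+\lambda)^j]\,\psi_j$. Then
\begin{equation}\label{mom}
\E\,\psi(\zeta)q(\zeta)=\E\,q(\zeta+\lambda)\qquad\text{for all polynomials $q$ of degree at most }2s-2 .
\end{equation}
The functions $\psi,\psi',\dots,\psi^{(s)}$ and $(x\psi(x))'$ are bounded in absolute value by $\Lambda=C\lambda^{2s-2}\ge1$.

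\medskip\noindent\emph{Step 2: a candidate feasible point.}
Write $\cK$ as in \eqref{lift}. For each $\chi\in\mathcal S$ choose $P_\chi\in\mathcal L$ with $P_\chi\succeq0$ and $\pi(P_\chi)=\chi$. The range of each $P_\chi$ is contained in that of $\bar P=\E_\chi P_\chi$. On the range of $\bar P$ define
\[
Q_\chi=\bar P^{-1/2}P_\chi\bar P^{-1/2},\qquad\text{so that}\quad \E_\chi Q_\chi=I .
\]
Let $\iota_\chi$ be the indicator of $\tr Q_\chi\le2r$. By Markov's inequality, $p:=\E_\chi\iota_\chi\ge1/2$. For $z\in\R^T$ define
\[
w_\chi(z)=1+\iota_\chi\psi(\langle z,\chi\rangle),\qquad
F(z)=\E_\chi\big[\iota_\chi\psi(\langle z,\chi\rangle)Q_\chi\big],
\]
\[
u(z)=\E_\chi w_\chi(z),\qquad v(z)=\E_\chi\big[w_\chi(z)\langle z,\chi\rangle\big].
\]
If $u(z)>0$, the matrix $\E_\chi[w_\chi(z)P_\chi]/u(z)$ is an affine combination of the $P_\chi$, and so lies in $\mathcal L$. It is positive semidefinite if $F(z)\succeq-I$. Applying $\pi$, we find that
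\begin{equation}\label{feas}
u(z)>0\ \text{ and }\ F(z)\succeq-I\quad\Longrightarrow\quad h_\cK(z)\ge v(z)/u(z).
\end{equation}
The weights $w_\chi$ can be very negative. Steps 3 and 4 show that $F(Z)\succeq-I$ is nevertheless likely.

\medskip\noindent\emph{Step 3: near positivity on smooth test matrices.}
Let $R$ be a smooth matrix valued function, bounded together with its derivatives up to order $s$. We claim that
\begin{equation}\label{key}
\E\tr\big(R(Z)^\top F(Z)R(Z)\big)\ge-2\Lambda\sqrt{2r\Delta_s}\;\|R\|_2\,\|\nabla^sR\|_2 .
\end{equation}

Fix $\chi$ with $\iota_\chi=1$. Write $Z=\zeta\chi+Z^\perp$, where $\zeta$ and $Z^\perp$ are independent. Expand $U=Q_\chi^{1/2}R$ in Hermite polynomials of $\zeta$. Let $U_0$ be the sum of the terms of degree less than $s$, and let $U_1=U-U_0$.

Given $Z^\perp$, the function $|U_0|^2$ is a nonnegative polynomial in $\zeta$ of degree at most $2s-2$. Thus \eqref{mom} gives $\E\,\psi(\zeta)|U_0|^2\ge0$. Since $|U|^2-|U_0|^2=\langle U_1,U+U_0\rangle$ and $\|U_0\|_2\le\|U\|_2$, it follows that
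\begin{equation}\label{one}
\E\,\psi(\zeta)|U|^2\ge-2\Lambda\|U\|_2\|U_1\|_2 .
\end{equation}
Differentiating a Hermite polynomial of degree $j\ge s$ a total of $s$ times multiplies its squared norm by $j!/(j-s)!\ge1$. Also $Q_\chi\preceq2rI$. Hence
\[
\|U_1\|_2^2\le\|\partial_\chi^sU\|_2^2\le2r\|\partial_\chi^sR\|_2^2 ,
\]
where $\partial_\chi$ is the derivative in the direction $\chi$.

Each entry of $\partial_\chi^sR$ has the form $\langle\nabla^sR_{ij},\chi^{\otimes s}\rangle$. The definition of $\Delta_s$ and the identity $\E_\chi Q_\chi=I$ therefore give
\[
\E_\chi\|\partial_\chi^sR\|_2^2\le\Delta_s\|\nabla^sR\|_2^2,\qquad
\E_\chi\|Q_\chi^{1/2}R\|_2^2=\|R\|_2^2 .
\]
Multiply \eqref{one} by $\iota_\chi$, average over $\chi$, and apply the Cauchy--Schwarz inequality. This proves \eqref{key}.

\medskip\noindent\emph{Step 4: a test matrix that detects negative eigenvalues.}
Take $b=\log(10r)$, $H=-bF$ and $R=e^H$. Fix directions $z_1,\dots,z_s$, and put $m(z)=\max_{v\in\mathcal S}|\langle z,v\rangle|$. For a nonempty $J\subset\{1,\dots,s\}$, write $\partial_J=\prod_{j\in J}\partial_{z_j}$. Since $Q_\chi\succeq0$ and $\E_\chi Q_\chi=I$,
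\[
\|\partial_JH\|_{\rm op}\le b\Lambda\prod_{j\in J}m(z_j).
\]
Repeated use of Duhamel's formula gives
\[
\partial_{z_1}\cdots\partial_{z_s}e^H=\sum_{(J_1,\dots,J_l)}\int e^{t_0H}(\partial_{J_1}H)e^{t_1H}\cdots(\partial_{J_l}H)e^{t_lH}\,dt_1\cdots dt_l .
\]
The sum is over ordered partitions of $\{1,\dots,s\}$, and the integral is over $t_i\ge0$ with $t_0+\dots+t_l=1$.

The Schatten norm of $e^{t_iH}$ with exponent $2/t_i$ equals $|e^H|^{t_i}$. H\"older's inequality for Schatten norms, together with $b\Lambda\ge1$, now yields
\[
|\partial_{z_1}\cdots\partial_{z_s}R|\le C(b\Lambda)^s\,|R|\prod_{j=1}^sm(z_j).
\]
Square this and average over independent standard normal $z_1,\dots,z_s$. The left side becomes $|\nabla^sR|^2$. Hence $|\nabla^sR|\le C(b\Lambda W)^s|R|$ at every point.

By \eqref{key},
\[
\E\tr\big(Fe^{-2bF}\big)\ge-\omega\,\E\tr e^{-2bF},\qquad
\omega=C\Lambda(b\Lambda W)^s\sqrt{r\Delta_s}.
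\]
The second condition in \eqref{cond} gives $\omega\le1/2$ when $c_s$ is small. The eigenvalues $x_i$ of $F(Z)$ then satisfy
\[
\E\sum_i\big(x_i+\tfrac12\big)e^{-2bx_i}\ge0 .
\]
There are at most $r$ summands. Each is at most $e^b/2$, and a summand with $x_i\le-1$ is at most $-e^{2b}/2$. Consequently
\begin{equation}\label{psd}
\PP\{F(Z)\not\succeq-I\}\le re^{-b}=1/10 .
\end{equation}

\medskip\noindent\emph{Step 5: the objective value.}
By \eqref{mom}, $\E u(Z)=1+p\in[3/2,2]$ and $\E v(Z)=p\lambda\ge\lambda/2$. Both $\nabla u$ and $\nabla v$ have the form $\E_\chi[\theta_\chi\chi]$ with $|\theta_\chi|\le2\Lambda$. Their norms are therefore at most $2\Lambda\sqrt{\Delta_1}$. By the Gaussian Poincar\'e inequality, $u(Z)$ and $v(Z)$ have variance at most $4\Lambda^2\Delta_1\le Cc_s$.

For small $c_s$, Chebyshev's inequality shows that $1\le u(Z)\le5/2$ and $v(Z)\ge\lambda/4$ with probability at least $9/10$. Together with \eqref{feas} and \eqref{psd}, this proves the theorem. \qed

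\section*{Appendix C}
We need a mean value estimate for the Weyl sum
\[
S(\xi)=T^{-1}\sum_{\bm t\in\Omega}e^{ip_\xi(\bm t)}.
\]
Estimates of this kind are classical; see \cite{BD} for the sharp quadratic case on squares. We give a short proof by Weyl differencing that allows unequal sides. Integrals are taken with respect to the uniform probability measure on $[0,2\pi)^\cI$.

\begin{lemma}\label{weyl}
Under Assumption \ref{a2} there is an even $s$, depending only on $\cI$ and $\kappa$, such that $\int|S|^s\,d\xi=O(G^{-1+\rho})$ for every fixed $\rho>0$.
\end{lemma}
\begin{proof}
Extend $e^{ip_\xi}$ by zero from $\Omega$ to the group $\prod_i\Z/3N_i\Z$. Its mean on this group is $3^{-d}S(\xi)$.

Fix $\bm k\in\cI$ and put $j=|\bm k|$. Apply the Cauchy--Schwarz inequality $k_i$ times along the $i$th coordinate subgroup, for each $i$. This gives
\[
|3^{-d}S(\xi)|^{2^j}\le\Phi_{\bm k}(\xi),
\]
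where $\Phi_{\bm k}\ge0$ is the average of the resulting $j$-fold multiplicative difference.

Only cubes with all vertices in $\Omega$ contribute to this average. Their increments $h_1,\dots,h_j$ have integer representatives in the corresponding intervals $(-N_i,N_i)$, and with these representatives no wraparound occurs. Differencing sends $\bm t^{\bm k}$ to $\bm k!\,h_1\cdots h_j$ and removes every monomial not divisible by $\bm t^{\bm k}$. Thus
\[
\Phi_{\bm k}(\xi)=\E_{\bm h}\big[c(\bm h)\exp(i\,\bm k!\,\xi_{\bm k}h_1\cdots h_j)\big].
\]
Here the increments are independent and uniform on the integers of those intervals, and $|c(\bm h)|\le1$. The factor $c(\bm h)$ involves only the coefficients $\xi_{\bm k'}$ with $\bm k'\ge\bm k$ componentwise and $\bm k'\ne\bm k$.

Fix an integer $l\ge\kappa^{-1}\max_{\bm k\in\cI}|\bm k|$, and let $\Pi_1,\dots,\Pi_l$ be independent copies of $h_1\cdots h_j$. Uniformly in the other coefficients, orthogonality gives
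\[
\int\Phi_{\bm k}^l\,d\xi_{\bm k}\le\PP\{\Pi_1+\dots+\Pi_l=0\}
\le\PP\{\Pi_1=0\}^l+l\max_{x\ne0}\PP\{\Pi_1=x\}.
\]
The first term is at most $(jT^{-\kappa})^l=O(1/\bm N^{\bm k})$. By the divisor bound, the second is $O\big((\bm N^{\bm k})^{-1+\rho}\big)$.

Put $s=l\sum_{\bm k\in\cI}2^{|\bm k|}$, so that $|S|^s\le C\prod_{\bm k}\Phi_{\bm k}^l$. Integrate the coefficients in order of increasing degree. When $\xi_{\bm k}$ is integrated, $\Phi_{\bm k}$ is the only remaining factor that depends on it. Multiplying the bounds proves the lemma.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t3}.}
Let $\cC_0$ be the convex hull of the chirps whose coefficients of degree at least two lie in fixed intervals of positive length. The phase and the linear coefficients are unrestricted, so $\cC_0=-\cC_0$. We use only that $\cK\supset\cC_0$.

\medskip\noindent\emph{Step 1: two auxiliary sets.}
Put
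\[
\cK_1=\cK\cap(-\cK)\cap[-1,1]^T,\qquad h_1=h_{\cK_1}.
\]
Then $h_1$ is a seminorm with $h_1\le h_\cK$ and $h_1(v)\le\|v\|_1$.

Choose $\bm j_0$ with $a_0=|a(\bm j_0)|>0$. The function $B(\bm u)=\sum_{\bm j}|a(\bm j)a(\bm j+\bm u)|$ is summable. We can therefore fix a positive integer $q$ such that
\begin{equation}\label{dom}
\sum_{\bm u\in q\Z^d\setminus\{0\}}B(\bm u)\le a_0^2/2 .
\end{equation}
For a residue class $\bm b$ modulo $q\Z^d$, let $D_{\bm b}$ denote multiplication by its indicator. We have
\[
(D_{\bm b}g_{\varphi,\xi})(\bm t)=q^{-d}\sum_{\bm u\bmod q}\cos\big(\varphi+p_\xi(\bm t)+2\pi\bm u\cdot(\bm t-\bm b)/q\big),
\]
so $D_{\bm b}\cC_0\subset\cC_0$. Hence $\cC_0$ is contained in
\[
\cK_2=\{v:D_{\bm b}v\in\cK_1\text{ for every }\bm b\}.
\]
Write $h_2=h_{\cK_2}$. The set $\cK_2$ is a Minkowski sum of $q^d$ linear sections of $\cK_1$, so its size is $O(G^{1-\eta}+T)$. Since $\cI$ contains a nonlinear index, $G\ge T^{1+2\kappa}$. The size of $\cK_2$ is thus $O(G^{1-\eta'})$, where $\eta'=2\kappa\eta/(1+2\kappa)$.

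\medskip\noindent\emph{Step 2: white Gaussian noise.}
Take $s$ from Lemma \ref{weyl}. Draw $(\varphi,\xi)$ uniformly from a finite subgroup of the torus. Choose it to be a grid so fine that it integrates all the trigonometric polynomials below exactly. Write $g=g_{\varphi,\xi}$. Since the phase and linear coefficients are uniform,
\[
\E\,gg^\top=I/2,\qquad \E|S(2\xi)|^2=1/T,\qquad
\|g\|^2=\frac T2\big(1+\operatorname{Re}(e^{2i\varphi}S(2\xi))\big).
\]
Consider the event that $\|g\|^2\ge T/4$ and that the coefficients lie in the prescribed intervals. For large $T$, its probability is bounded below by a positive constant. Let $\chi$ have the law of $g/\|g\|$ conditioned on this event. The support of $\chi$ lies in $2T^{-1/2}\cK_2$. Moreover $\Delta_1=O(1/T)$, and \eqref{gauss} gives $W^2=O(\log T)$.

The number $\Delta_s$ is also the norm of the Gram operator with kernel $\langle\chi,\chi'\rangle^s$. By the product formula for cosines,
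\[
|\langle\chi,\chi'\rangle|\le2\big(|S(\xi-\xi')|+|S(\xi+\xi')|\big).
\]
Schur's test and Lemma \ref{weyl} give
\[
\Delta_s\le\max_\chi\E_{\chi'}|\langle\chi,\chi'\rangle|^s\le C\int|S|^s\,d\xi=O(G^{-1+\eta'/4}).
\]

The ratio $\log G/\log T$ is bounded in terms of $\cI$. We can therefore choose $c>0$, depending only on $\cI$ and $\kappa$, with
\[
8(s^2-1)c\le\frac{\kappa}{1+2\kappa},\qquad G^{8(s-1)c}\le\sqrt T .
\]
Set $\lambda=G^{2c\eta}$. Then $\lambda^{4s-4}\le\sqrt T$ and $\lambda^{4(s^2-1)}\le G^{\eta'/2}$. Both conditions in \eqref{cond} hold for large $T$. Since $h_2\ge0$, Theorem \ref{t2} yields
\begin{equation}\label{white}
\E h_2(Z)\ge G^{2c\eta}\sqrt T/40 .
\end{equation}

\medskip\noindent\emph{Step 3: transfer to the linear process.}
Let $a_{\bm j}=(a(\bm t-\bm j))_{\bm t\in\Omega}$, so that $X=\sum_{\bm j}\epsilon(\bm j)a_{\bm j}$. Put $J=\Omega-\bm j_0$, which has $T$ elements. Let $X'$ be an independent copy of $X$, built from $\epsilon'$, and let the $\varsigma_{\bm j}$ be independent random signs.

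Use first the triangle inequality. Then use Jensen's inequality, conditionally on the signs of the symmetric variables $\epsilon(\bm j)-\epsilon'(\bm j)$ for $\bm j\in J$. We obtain
\[
2\,\E h_1(y)\ge\E h_1(X-X')\ge\E|\epsilon(0)-\epsilon'(0)|\;\E h_1\Big(\sum_{\bm j\in J}\varsigma_{\bm j}a_{\bm j}\Big).
\]
Let $Y=\sum_{\bm j\in J}\zeta_{\bm j}a_{\bm j}$, with independent standard normal $\zeta_{\bm j}$. By the contraction principle \cite[Section 4.2]{LT}, $\E h_1(Y)$ is at most $\E\max_{\bm j\in J}|\zeta_{\bm j}|$ times the last expectation. Therefore
\begin{equation}\label{contr}
\E h_1(Y)\le C\sqrt{\log T}\;\E h_1(y).
\end{equation}

Take independent copies $Y_{\bm b}$ of $Y$, one for each residue class, and put $V=\sum_{\bm b}D_{\bm b}Y_{\bm b}$. The definition of $\cK_2$ gives $h_2(V)\le\sum_{\bm b}h_1(Y_{\bm b})$.

The diagonal entries of the covariance matrix of $V$ are at least $a_0^2$. Its $(\bm t,\bm t')$ entry vanishes unless $\bm t-\bm t'\in q\Z^d$, and is at most $B(\bm t-\bm t')$ in absolute value. By \eqref{dom}, this matrix dominates $a_0^2I/2$. So $V$ is distributed as $a_0Z/\sqrt2$ plus an independent centred Gaussian vector. By Jensen's inequality,
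\[
\frac{a_0}{\sqrt2}\,\E h_2(Z)\le\E h_2(V)\le q^d\,\E h_1(Y).
\]
Combining this with \eqref{white} and \eqref{contr}, we get
\begin{equation}\label{mean}
\E h_1(y)\ge c'G^{2c\eta}\sqrt{T/\log T}
\end{equation}
for a constant $c'>0$.

\medskip\noindent\emph{Step 4: concentration.}
Changing $\epsilon(\bm j)$ by $x$ changes $h_1(y)$ by at most $|x|\,\|a_{\bm j}\|_1$. The Efron--Stein inequality gives
\[
\operatorname{Var}h_1(y)\le\sigma^2\sum_{\bm j}\|a_{\bm j}\|_1^2\le\sigma^2T\Big(\sum_{\bm j}|a(\bm j)|\Big)^2 .
\]
Since $h_\cK\ge h_1$, the theorem follows from \eqref{mean} and Chebyshev's inequality. \qed

\section*{Appendix D}
\textbf{Proof of Theorem \ref{t4}.}
The set $\cC_0$ of Appendix C is symmetric, and it spans $\R^T$ because the phase and linear coefficients are unrestricted. The gauge of $\cK$ is therefore finite.

Fix $\tau\ge0$ and put $e=\widehat f_\tau-f$, so that $y-\widehat f_\tau=X-e$. The optimality conditions for \eqref{ast} are
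\[
h_\cK(X-e)\le\tau,\qquad \langle X-e,f+e\rangle=\tau\|f+e\|_\cK .
\]
The ball condition gives $h_\cK(v)\le\sqrt T\|v\|$ and $\|v\|_\cK\ge\|v\|/\sqrt T$. Hence
\[
h_\cK(X)\le\tau+\sqrt T\|e\|,\qquad
\frac{\tau}{\sqrt T}\|f+e\|\le|\langle X,f\rangle|+(\|X\|+\|f\|)\|e\| .
\]
Eliminating $\tau$, we find that either $\|e\|>\|f\|/2$ or
\[
\frac{h_\cK(X)}{\sqrt T}\le\frac{2|\langle X,f\rangle|}{\|f\|}+\Big(3+\frac{2\|X\|}{\|f\|}\Big)\|e\| .
\]
This alternative holds for all $\tau$ simultaneously.

Under Assumption \ref{a1} the spectral density of $X$ is bounded, so $\langle X,f\rangle/\|f\|=O_p(1)$. The hypothesis on $f$ gives $\|X\|/\|f\|=O_p(1)$. By Theorem \ref{t3}, applied with zero signal, the left side is at least $G^{c\eta}$ with probability tending to one. Finally, our choice of $c$ ensures $G^{c\eta}\le\sqrt T=o(\|f\|^2)$. With probability tending to one, both alternatives therefore imply $\|e\|^2\ge G^{c\eta}$. \qed

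\end{document}
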